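# Measuring Consistency Models: Moments, Certificates and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for multistep consistency models (CMs) depend on the one-step error of the trained model at the target. This error is a Wasserstein distance, and empirical optimal transport needs a sample exponential in the dimension $d$ to resolve it. We ask how many samples are needed when the target satisfies the curvature conditions that make iteration stable. For targets with a Lipschitz score, under strong log-concavity or its nonconvex relaxation, the answer at accuracy $\varepsilon$ per coordinate is $d^{\,\varepsilon^{-2/3+o(1)}}$. The upper bound comes from projecting the self-consistency equation onto polynomials of degree $k$. The result is a linear ODE that involves only moments of the target, and its solution is within $\sqrt d\,k^{-3/2+o(1)}$ of the exact consistency function at every noise level. This polynomial CM can be computed in time polynomial in $d$. It is both a generator and a reference for certifying trained models. A spin-glass construction shows that the exponent $2/3$ is optimal, even with unlimited computation.

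## 1 Introduction

Diffusion models generate data by reversing a noising process [1]. Consistency models (CMs) [2] learn the endpoint of this reversal, and are often run for several rounds of noising and denoising. Spagnoletti et al. [3] bound the error of this iteration by a recursion with two inputs, a stability factor and a one-step error. They derive stability from the curvature of the target, and estimate both inputs for trained models.

The one-step error is hard to estimate, because it involves a target known only through samples. The experiments of [3, Appendix F] stop after one step: at two steps, their bound is already as small as the bias of empirical optimal transport.

Without assumptions on the target, no estimator avoids this difficulty (Remark 3.7). It is therefore natural to ask whether the curvature that stabilizes the sampler also makes its error measurable, and at what cost. We use the scale $\varepsilon\sqrt d$, which corresponds to a root-mean-square error $\varepsilon$ per coordinate. Our contributions are as follows.

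- **A CM built from moments.** The moments of the target up to order $2k$ determine its consistency function within $\sqrt d\,k^{-3/2+o(1)}$, through an explicit linear ODE.
- **Certificates for trained CMs.** With $d^{\,\varepsilon^{-2/3-o(1)}}$ samples and operations, we learn the target and its consistency function, and certify the one-step errors of a trained model. The same data determine the actual error of every multistep sampler.
- **Optimality.** The exponent $2/3$ cannot be improved, even for a linear model and targets whose potentials have Hessian arbitrarily close to the identity.

**Relation to existing work.** The multistep bounds of [3, 4, 5] take the accuracy of the model as given. Statistical rates for smooth densities, diffusion models and CMs [6, 7, 8] have the form $N^{-O(1/d)}$. Yakovlev [9] obtains polynomial dependence on the ambient dimension for one-step generators, under different assumptions on the target.

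The closest work concerns regression. Bizeul and Klartag [10] learn Lipschitz functions from $d^{O(\varepsilon^{-2})}$ labelled samples, under log-concave measures for which polynomials of degree $k$ approximate such functions at rate $k^{-1/2}$. That rate is now known for all strongly log-concave measures [11]. See also [12, Theorem 40], which credits Bizeul and Klartag and Chandrasekaran, Gaitonde, Moitra and Vasilyan. Our problem has no labels, since values of the consistency function are never observed. We also allow nonconvex potentials, and we obtain the exponent $2/3$ in place of $2$. To our knowledge, neither this upper bound nor the matching lower bound was known. Remark 3.8 lists the techniques we borrow.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a tensor. The standard Gaussian law on $\mathbb R^d$ is $\gamma$, and $\mathrm{Pol}_k$ is the space of polynomials of degree at most $k$. Operators act on vector-valued functions coordinatewise.

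**Diffusion models.** Let $X_0\sim\pi$ and $dX_t=-X_t\,dt+\sqrt2\,dB_t$, with generator $\mathsf O=\Delta-y\cdot\nabla$. The law $\varpi_t$ of $X_t$ is that of $\alpha_tX_0+\sigma_tZ$, where $\alpha_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$ and $Z\sim\gamma$ is independent of $X_0$. The variance-exploding and TrigFlow parametrizations reduce to this one by rescaling and a change of time. We write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm of $L^2(\varpi_t)$.

The probability-flow ODE is
$$\dot y_t=v_t(y_t),\qquad v_t(y)=-y-\nabla\log\varpi_t(y).$$
Its flow $\Phi_{t\to s}$ sends $\varpi_t$ to $\varpi_s$. The consistency function $\Phi_t:=\Phi_{t\to0}$ is constant along trajectories:
$$\partial_t\Phi_t+v_t\cdot\nabla\Phi_t=0,\qquad\Phi_0=\mathrm{id}.\tag{1}$$

**Consistency models.** A trained CM is a family of maps $\widetilde\Phi_t$. Given levels $t_1,\dots,t_n$ and $X^{(0)}\sim\rho_0$, the sampler computes
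$$X^{(j)}=\widetilde\Phi_{t_j}\big(\alpha_{t_j}X^{(j-1)}+\sigma_{t_j}Z^{(j)}\big)$$
with fresh Gaussian noise. Let $\rho_j$ be the law of $X^{(j)}$. The one-step error at the target is
$$E_t^\pi:=W_2\big(\pi,(\widetilde\Phi_t)_\#\varpi_t\big)\le\|\widetilde\Phi_t-\Phi_t\|_t.\tag{2}$$
If $\widetilde\Phi_t$ is $\widetilde L_t$-Lipschitz, one step is Lipschitz in $W_2$ with constant $\widetilde q_t=\alpha_t\widetilde L_t$. With $\widetilde Q_{j,n}=\prod_{i=j}^n\widetilde q_{t_i}$, Proposition 3.9 of [3] states that
$$W_2(\rho_n,\pi)\le\widetilde Q_{1,n}W_2(\rho_0,\pi)+\sum_{j=1}^n\widetilde Q_{j+1,n}E^\pi_{t_j}.\tag{3}$$

## 3 Main results

Fix $m,M>0$ and $\ell\ge0$. Let $\mathcal C_d$ be the class of densities $\pi=e^{-f}$ on $\mathbb R^d$, with $f\in C^1$, that satisfy the following assumptions.

**A1 (Curvature).** For all $x,y$, with $r=|x-y|$,
$$(\nabla f(x)-\nabla f(y))\cdot(x-y)\ge mr^2-2\sqrt\ell\,r\tanh(\sqrt\ell\,r/2).$$

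**A2 (Lipschitz score).** The map $\nabla f$ is $M$-Lipschitz, and $|\nabla f(0)|\le\sqrt d$.

A1 is the relaxed curvature condition of [3], and reduces to strong log-concavity when $\ell=0$. A2 is an additional assumption. Below, $C$ and $c$ are positive constants that depend only on $(m,\ell,M)$ and may change between occurrences. Subscripts indicate further dependence. No constant depends on $d$.

### 3.1 A consistency model built from moments

We look for a polynomial map $P_t$ whose residual in (1) is orthogonal to $\mathrm{Pol}_k$. Integration by parts removes the unknown score from this condition, and leaves
$$\langle\partial_tP_t+\mathsf OP_t,\,p\rangle_t+\langle\nabla P_t,\nabla p\rangle_t=0\quad\text{for all }p\in\mathrm{Pol}_k^d,\qquad P_0=\mathrm{id}.\tag{4}$$
This is a linear ODE for the coefficients of $P_t\in\mathrm{Pol}_k^d$. It depends on $\pi$ only through its moments of order at most $2k$.

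**Theorem 3.1 (Error of the polynomial CM).** *Let $\pi\in\mathcal C_d$, $k\ge2$ and $\delta\in(0,1)$. The solution of (4) satisfies*
$$\sup_{t\ge0}\|P_t-\Phi_t\|_t\le C_\delta\sqrt d\;k^{-3/2+\delta}.$$

The proof is in Appendix B. The exponent comes from the smallest noise levels. One Euler step from time $\tau$ to time $0$ has error $O(\sqrt d\,\tau^{3/2})$. After time $\tau$, the flow is smooth at spatial scale $\sqrt\tau$. Polynomials of degree slightly above $1/\tau$ resolve that scale in every dimension.

**Corollary 3.2 (Moments determine the target).** *If $\pi,\pi'\in\mathcal C_d$ have the same moments up to order $2k$, then $W_2(\pi,\pi')\le C_\delta\sqrt d\,k^{-3/2+\delta}$.*

Bounds of this kind are classical on an interval; see [13]. Here the order needed for a given error per coordinate does not grow with $d$.

### 3.2 Multistep errors estimated from data

The algorithm inserts empirical moments into (4) and applies Euler's method. We count operations on real numbers.

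**Theorem 3.3 (Learning the consistency function).** *Let $2\le k\le d$, $\delta\in(0,1)$ and $\varepsilon=C_\delta k^{-3/2+\delta}$. From $d^{Ck}$ independent samples of $\pi\in\mathcal C_d$, in $d^{Ck}$ operations, one can compute maps $\widehat\Phi_t\in\mathrm{Pol}_k^d$, piecewise constant in $t\in[0,\infty]$, such that with probability at least $0.99$*
$$\sup_{0\le t<\infty}\|\widehat\Phi_t-\Phi_t\|_t\le\varepsilon\sqrt d,\qquad W_2(\widehat\pi,\pi)\le\varepsilon\sqrt d,\quad\text{where }\widehat\pi:=(\widehat\Phi_\infty)_\#\gamma.$$

To assess a trained model, take a second sample of size $d^{Ck}$ and noise it to level $t$. Let $\widehat E_t$ be the root-mean-square distance between $\widetilde\Phi_t$ and $\widehat\Phi_t$ on these points.

**Corollary 3.4 (Certificates).** *In the setting of Theorem 3.3, fix $n\le d$ levels. Suppose that at these levels $\widetilde\Phi_t$ is $\widetilde L_t$-Lipschitz and $|\widetilde\Phi_t(y)|\le d(1+|y|)$. With probability at least $0.98$, the following hold.*

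*(a) For every $\rho$ with finite second moment, $|W_2(\rho,\widehat\pi)-W_2(\rho,\pi)|\le\varepsilon\sqrt d$. At each chosen level, $|E_t^{\widehat\pi}-E_t^\pi|\le(1+\widetilde q_t)\varepsilon\sqrt d$.*

*(b) At each chosen level, $\big|\widehat E_t-\|\widetilde\Phi_t-\Phi_t\|_t\big|\le2\varepsilon\sqrt d$. Consequently, for $\rho_0=\gamma$,*
$$W_2(\rho_n,\pi)\le\widetilde Q_{1,n}\big(\|\widehat\Phi_\infty-\mathrm{id}\|_{L^2(\gamma)}+\varepsilon\sqrt d\big)+\sum_{j=1}^n\widetilde Q_{j+1,n}\big(\widehat E_{t_j}+2\varepsilon\sqrt d\big).$$

The proofs are in Appendix B. Part (a) measures the actual error of all models and schedules at once. It requires no further data, but we do not claim that $W_2(\rho_n,\widehat\pi)$ can be computed efficiently. Given the Lipschitz constants of the network, the certificate in (b) takes $d^{Ck}$ operations and model evaluations.

### 3.3 A spin-glass example, and tightness of the exponent

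**Theorem 3.5 (Targets that look Gaussian).** *Suppose $m<1<M$. Let $k\ge10$ be even, and let $d$ be sufficiently large in terms of $(k,m,M)$. There is a random strongly log-concave target $\pi_J\in\mathcal C_d$ such that, almost surely,*
$$W_2(\pi_J,\gamma)\ge\varepsilon_k\sqrt d,\qquad\varepsilon_k:=c\,k^{-3/2}(\log k)^{-1/2},$$
*and such that $\mathrm{TV}\big(\mathbb E\,\pi_J^{\otimes N},\gamma^{\otimes N}\big)\le0.05$ for all $N\le d^{k/8}$.*

The proof is in Appendix B. To apply the theorem, take $\widetilde\Phi_t=\mathrm{id}$ and $\rho_0=\gamma$. This model is exact for $\gamma$, has $\widetilde q_t=e^{-t}$, and gives $\rho_n=\gamma$ for every schedule.

Suppose that a statistic of $d^{k/8}$ samples bounds $W_2(\rho_n,\pi)$ from above with probability $0.9$, for every $\pi\in\mathcal C_d$. For $\pi=\gamma$, it must then be at least $\varepsilon_k\sqrt d$ with probability $0.85$, although the true error is zero. The same holds for $E_t^\pi$ up to a factor $1-e^{-t}$, because $W_2(\pi,\varpi_t)\ge(1-e^{-t})W_2(\pi,\gamma)$.

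Let $N^*(d,\varepsilon)$ be the least sample size from which $W_2(\rho_n,\pi)$ can be estimated within $\varepsilon\sqrt d$, with probability $0.9$, for every given sampler and every $\pi\in\mathcal C_d$.

**Corollary 3.6 (Sample complexity).** *Suppose $m<1<M$ and $\delta>0$. For all small $\varepsilon$, and all $d$ sufficiently large in terms of $\varepsilon$ and $\delta$,*
$$\frac{c\,\varepsilon^{-2/3}}{\log^{1/3}(1/\varepsilon)}\le\frac{\log N^*(d,\varepsilon)}{\log d}\le C_\delta\,\varepsilon^{-2/3-\delta}.$$
*The same bounds hold for learning $\pi$ to $W_2$ error $\varepsilon\sqrt d$.*

**Remark 3.7 (Comparison with empirical transport).** By the Gaussian rate–distortion bound, a law with $N$ atoms is at $W_2$ distance at least $\sqrt d\,N^{-1/d}$ from $\gamma$. Replacing the target by its empirical measure therefore needs exponentially many samples. Without assumptions on the target, so does every other method. Indeed, the uniform law on $2^d$ independent Gaussian points is at distance at least $\sqrt d/2$ from $\gamma$, while $N$ draws from it have a law within total variation $N^22^{-d}$ of $\gamma^{\otimes N}$.

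**Remark 3.8 (Origin of the techniques).** Equation (4) is a spectral Galerkin method [14] for the Eulerian equation of a flow map [15], combined with the integration by parts of score matching [16]. Lemma A.1 bounds Appell polynomials by iterating the Poincaré inequality, as in [17].

Lemma A.2 adapts the monotonicity of Rayleigh quotients due to Klartag and Putterman [18]. Its part (b) carries over to our class the mechanism behind the first-order approximation results [11, 12], and uses the likelihood-ratio expansion found in [12]. Dimension-free inequalities like part (a) are studied for product measures in [19]. The lower bound uses the small fluctuations of spin-glass partition functions at high temperature [20].

## 4 Conclusion

For targets with a Lipschitz score, the curvature that stabilizes multistep CMs also makes their error measurable from polynomially many samples. The optimal degree of that polynomial is $\varepsilon^{-2/3+o(1)}$, and a CM computed from moments attains it. The results are theoretical, and the algorithm is not practical at the dimensions of image models. We have not removed the $o(1)$, nor determined the optimal exponent under A1 alone.

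## Appendix A. Regularity of the probability flow and polynomial approximation

We first record a consequence of curvature. Suppose that $f$ satisfies A1 and has a Lipschitz gradient, and let $X\sim e^{-f}$. By [3, Theorem 3.6], the flow map from the law of $X+rZ$ to $e^{-f}$ has Lipschitz constant at most $e^{\ell/2m}(1+mr^2)^{-1/2}$. This flow exists because the smoothed potentials have Hessians bounded below by [3, Lemma A.5], and above by $\mathrm{Lip}(\nabla f)$.

Rescale the input by $r$ and let $r\to\infty$, as in [21]. By the Arzelà–Ascoli theorem, $e^{-f}$ is the image of $\gamma$ under a map with Lipschitz constant $e^{\ell/2m}m^{-1/2}$. It therefore has Gaussian tails and Poincaré constant at most $e^{\ell/m}/m$. For $\pi\in\mathcal C_d$, this gives three facts.

- Every $\varpi_t$ has Poincaré constant at most $C$.
- The law of $X_0$ given $X_t=y$ satisfies A1 with $m+\alpha_t^2/\sigma_t^2$ in place of $m$. Its Poincaré constant is thus at most $C\sigma_t^2$.
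- We have $(\mathbb E|X_t|^j)^{1/j}\le C\sqrt{d+j}$. This follows from Gaussian concentration and the inequality $d=\mathbb E[X_0\cdot\nabla f(X_0)]\ge m\mathbb E|X_0|^2-(2\sqrt\ell+\sqrt d)\,\mathbb E|X_0|$.

**Lemma A.1 (Derivatives of the velocity).** *For $t>0$ we have $\|v_t\|_t\le C\sqrt d$. For every $j\ge1$ and every unit vector $a$,*
$$\sup_y|\nabla^j(a\cdot v_t)(y)|\le C^jj!\,e^{-2t}\sigma_t^{1-j}.$$
*Consequently, for smooth $h$,*
$$\big|\nabla^i(v_t\cdot\nabla h)-v_t\cdot\nabla\nabla^ih\big|\le e^{-2t}\sum_{j=1}^i\binom ijC^jj!\,\sigma_t^{1-j}\,|\nabla^{i-j+1}h|.\tag{5}$$

*Proof.* The score $\nabla\log\varpi_t(y)$ equals both $-\alpha_t^{-1}\mathbb E[\nabla f(X_0)\mid X_t=y]$ and $\sigma_t^{-2}(\alpha_t\mathbb E[X_0\mid X_t=y]-y)$. Averaging these with weights $\alpha_t^2$ and $\sigma_t^2$ gives
$$v_t(y)=\alpha_t\,\mathbb E[\nabla f(X_0)-X_0\mid X_t=y].\tag{6}$$
This proves the first bound.

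The conditional law $\nu$ in (6) depends on $y$ through an exponential tilt with parameter $\alpha_ty/\sigma_t^2$. Let $\kappa\le C\sigma_t^2$ be its Poincaré constant. For a symmetric tensor $B$ of order $j$, set
$$\psi_B(x)=B\cdot\nabla_\zeta^j\left.\frac{e^{\zeta\cdot x}}{\int e^{\zeta\cdot z}\,d\nu(z)}\right|_{\zeta=0}.$$
For $j\ge1$ this polynomial is centered under $\nu$, and $\partial_l\psi_B=j\psi_{B_l}$, where $B_l$ is the $l$-th slice of $B$. By the Poincaré inequality and induction, $\|\psi_B\|_{L^2(\nu)}\le j!\,\kappa^{j/2}|B|$.

The function $g(x)=a\cdot(\nabla f(x)-x)$ is $(M+1)$-Lipschitz. Hence
$$B\cdot\nabla^j(a\cdot v_t)=\alpha_t^{j+1}\sigma_t^{-2j}\,\mathrm{Cov}_\nu(g,\psi_B)\le(M+1)\,j!\,\alpha_t^{j+1}\sigma_t^{-2j}\kappa^{(j+1)/2}|B|,$$
which is the second bound.

For (5), expand by the Leibniz rule. In a term with $j$ derivatives on $v_t$, fix the other $i-j$ derivative indices. Apply the second bound with $a$ proportional to the corresponding derivative of $\nabla h$ at the given point. Then sum squares over the fixed indices. ∎

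In particular, $\|\nabla v_t\|_{\rm op}\le Ce^{-2t}$, and the flow is well defined down to time zero.

Call a smooth function *tame* if all its derivatives grow at most polynomially. For a time-dependent function, we require this locally uniformly in time. Define
$$D=\partial_t+v_t\cdot\nabla,\qquad A_t=-\Delta-\nabla\log\varpi_t\cdot\nabla=-\mathsf O+v_t\cdot\nabla.$$
For tame functions and $t>0$, integration by parts and Bochner's formula give
$$\langle A_tg,h\rangle_t=\langle\nabla g,\nabla h\rangle_t,\qquad\|A_th\|_t\le\|\nabla^2h\|_t+C\|\nabla h\|_t.\tag{7}$$
Since the flow transports the marginals,
$$\frac d{dt}\langle g_t,h_t\rangle_t=\langle Dg_t,h_t\rangle_t+\langle g_t,Dh_t\rangle_t.\tag{8}$$

If $g$ has polynomial growth, then $u_t(y)=\mathbb E[g(X_s)\mid X_t=y]$ is tame for $t>s$. Indeed, its derivatives are polynomial combinations of $y$ and conditional moments. These moments grow polynomially, since conditioning reweights by a decreasing function of $|X_s-e^{t-s}y|$. Both $u_t\varpi_t$ and $\varpi_t$ solve the Fokker–Planck equation, which gives
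$$Du_t=-A_tu_t.\tag{9}$$

**Lemma A.2 (Degree and frequency).** *Let $k\ge1$.*

*(a) For $s\ge0$ and $p\in\mathrm{Pol}_k$, we have $\|\nabla p\|_s\le C\sqrt k\,\|p\|_s$.*

*(b) Let $s>0$, and let $g$ be tame and orthogonal to $\mathrm{Pol}_k$ in $L^2(\varpi_s)$. For $t>s$, the function $u_t=\mathbb E[g(X_s)\mid X_t=\cdot\,]$ is orthogonal to $\mathrm{Pol}_k$ in $L^2(\varpi_t)$, and $\|u_t\|_t\le e^{-ck(t-s)}\|g\|_s$.*

*Proof.* Let $h_t\neq0$ be tame with $Dh_t=\pm A_th_t$, and put $R(t)=\|\nabla h_t\|_t^2/\|h_t\|_t^2$. From (7), (8) and $D\nabla h=\nabla Dh-(\nabla v_t)\nabla h$, we get $\frac d{dt}\log\|h_t\|_t=\pm R$ and
$$R'=\pm2\left(\frac{\|A_th_t\|_t^2}{\|h_t\|_t^2}-R^2\right)-\frac{2\langle\nabla h_t,(\nabla v_t)\nabla h_t\rangle_t}{\|h_t\|_t^2}.$$
The bracket is nonnegative by Cauchy–Schwarz, so
$$\pm R'\ge-Ce^{-2t}R.\tag{10}$$

(a) For $p\ne0$, the polynomial $h_t=e^{-(t-s)\mathsf O}p\in\mathrm{Pol}_k$ solves $Dh_t=A_th_t$. By (10), $R(s)\le CR(t)$ for all $t\ge s>0$. As $t\to\infty$, the moments of $\varpi_t$ converge to those of $\gamma$. Under $\gamma$, the Rayleigh quotient on $\mathrm{Pol}_k$ is at most $k$, by the Hermite expansion. Thus $\limsup R(t)\le k$. The case $s=0$ follows by continuity.

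(b) Orthogonality holds because the Ornstein–Uhlenbeck semigroup preserves $\mathrm{Pol}_k$. Assume $g\ne0$. Then $u_t\ne0$, since Gaussian convolution is injective.

Put $\xi=X_s-\mathbb EX_s$ and $\theta=\alpha_{t-s}/\sigma_{t-s}$. Observing $X_t$ is equivalent to observing $\theta\xi+Z$. The density of this vector relative to $\gamma$ is $\mathbb Ee^{\theta\xi\cdot z-\theta^2|\xi|^2/2}$, which is at least $e^{-\theta^2\mathbb E|\xi|^2/2}$ by Jensen's inequality. With primes denoting an independent copy, Gaussian integration gives
$$\|u_t\|_t^2\le e^{\theta^2\mathbb E|\xi|^2/2}\;\mathbb E\big[g(X_s)g(X_s')\,e^{\theta^2\xi\cdot\xi'}\big].$$
For small $\theta$, the Gaussian tails allow us to expand the last exponential. Its terms of order at most $k$ have zero expectation. So $\|u_t\|_t=O(e^{-(k+1)t})$ as $t\to\infty$, with an implied constant that may depend on $d$, $s$ and $g$.

By (9) and (10), $R(t')\le CR(t)$ for $t'\ge t$. Therefore $\|u_{t'}\|_{t'}\ge e^{-CR(t)(t'-t)}\|u_t\|_t$. Letting $t'\to\infty$ shows that $CR(t)\ge k+1$ for every $t>s$. Now integrate $\frac d{dt}\log\|u_t\|_t=-R$, and use $\|u_t\|_t\le\|g\|_s$ as $t\downarrow s$. ∎

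Fix $k\ge2$, and write $e_t(h)=\min_{p\in\mathrm{Pol}_k}\|h-p\|_t$. For a scale $\tau\in(0,1]$, define
$$[h]_{j,t}^2=\sum_{i=1}^j\tau^i\|\nabla^ih\|_t^2.$$

**Lemma A.3 (Approximation at positive noise).** *Let $\tau\le s\le t$, let $h$ be tame, and put $h_t=h\circ\Phi_{t\to s}$. For $j,n\ge1$,*
$$[h_t]_{j,t}\le C_j[h]_{j,s},\qquad e_s(h)\le C_n(k\tau)^{-n}[h]_{2n,s}.$$

*Proof.* Since $\sigma_t^2\ge c\tau$, the left side of (5) has $L^2(\varpi_t)$ norm at most $C_ie^{-2t}\tau^{-i/2}[h]_{i,t}$.

The family $h_t$ is tame, because $v_t$ has bounded derivatives of every positive order for $t\ge\tau$. It satisfies $Dh_t=0$. By (8) and the preceding bound,
$$\frac d{dt}[h_t]_{j,t}^2\le C_je^{-2t}[h_t]_{j,t}^2.$$
This proves the first claim. The same bound, together with (7) and $\nabla^i\mathsf O=(\mathsf O-i)\nabla^i$, gives
$$\|A_th\|_t\le C\tau^{-1}[h]_{2,t},\qquad[A_th]_{j,t}\le C_j\tau^{-1}[h]_{j+2,t}.\tag{11}$$

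Let $g$ be $h$ minus its projection on $\mathrm{Pol}_k$ in $L^2(\varpi_s)$, and define $u_t$ as in Lemma A.2(b). The quantity $\langle u_t,h_t\rangle_t=\mathbb E[g(X_s)h_t(X_t)]$ tends to $e_s(h)^2$ as $t\downarrow s$, and to zero as $t\to\infty$. Its derivative is $-\langle u_t,A_th_t\rangle_t$. Both conclusions of Lemma A.2(b) now give
$$e_s(h)\le\int_s^\infty e^{-ck(t-s)}\,e_t(A_th_t)\,dt.$$
For $n=1$, use $e_t(A_th_t)\le\|A_th_t\|_t$, then (11) and the first claim. To pass from $n$ to $n+1$, apply the induction hypothesis to $A_th_t$ at time $t$, and use (11) and the first claim again. ∎

**Lemma A.4 (Residual of the projected equation).** *Let $b_t=\sup\{e_t(v_t\cdot\nabla p):p\in\mathrm{Pol}_k,\ \|p\|_t\le1\}$. Then $b_t\le Ck$ and $\int_0^\infty b_t\,dt\le Ck^3$.*

*Proof.* Iterating Lemma A.2(a) gives $\|\nabla^ip\|_t\le(Ck)^{i/2}\|p\|_t$. Since $v_t\cdot\nabla p-A_tp=\mathsf Op\in\mathrm{Pol}_k$, (7) gives $b_t\le Ck$.

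For tame $w$, choose $p_w\in\mathrm{Pol}_k$ so that $\nabla^i(w-p_w)$ is centered under $\varpi_t$ for $0\le i\le k$. These conditions form a triangular system. Applying the Poincaré inequality $k+1$ times gives $e_t(w)\le C^{k+1}\|\nabla^{k+1}w\|_t$.

Take $w=v_t\cdot\nabla p$. Since $\nabla^{k+1}p=0$, (5) yields $b_t\le(Ck)^{Ck}e^{-2t}$ for $t\ge1$. Use this bound for $t\ge Ck\log k$, and the bound $Ck$ before that time. ∎

## Appendix B. Proofs of the main results

**Proof of Theorem 3.1.** We use the lemmas for vector-valued functions, by summing squares over coordinates.

*Step 1: the projected flow is an isometry.* By (7), equation (4) says that $DP_t$ is orthogonal to $\mathrm{Pol}_k^d$. By (8), any two solutions of this equation have a constant inner product. Moreover, for any solution $p_t$, the function $Dp_t$ differs from $v_t\cdot\nabla p_t$ by an element of $\mathrm{Pol}_k^d$. Hence $\|Dp_t\|_t\le b_t\|p_t\|_t$.

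*Step 2: a smooth approximation of $\Phi_t$.* Fix $\tau\in[1/k,1]$ and set
$$w_t=\mathrm{id}-t\,v_t\quad(t\le\tau),\qquad w_t=w_\tau\circ\Phi_{t\to\tau}\quad(t\ge\tau).$$
By (6) and (9), $Dv_t=-v_t-A_tv_t$. Lemma A.1 and (7) then give $\|Dv_t\|_t\le C\sqrt{d/t}$ for $t\le1$. We have $Dw_t=-t\,Dv_t$ before time $\tau$, and $Dw_t=0$ afterwards. Integrating along trajectories,
$$\|w_t-\Phi_t\|_t\le\int_0^\infty\|Dw_r\|_r\,dr\le C\sqrt d\,\tau^{3/2}.\tag{12}$$

For $t\le\tau$, apply Lemma A.3 with $n=1$ at scale $t$. At this scale $[v_t]_{2,t}\le C\sqrt{dt}$, so
$$e_t(w_t)=t\,e_t(v_t)\le C\sqrt{dt}/k.\tag{13}$$
For $t\ge\tau$, apply it at scale $\tau$. Lemma A.1 gives $[w_\tau]_{2n,\tau}\le C_n\sqrt d$, so
$$e_t(w_t)\le C_n\sqrt d\,(k\tau)^{-n}.\tag{14}$$

*Step 3: comparison.* Fix $t$ and $p\in\mathrm{Pol}_k^d$ with $\|p\|_t=1$. Let $(p_r)$ solve the projected equation with $p_t=p$. Since $w_0=P_0$, Step 1 gives
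$$\langle w_t-P_t,p\rangle_t=\int_0^t\big(\langle Dw_r,p_r\rangle_r+\langle w_r,Dp_r\rangle_r\big)\,dr\le\int_0^t\big(\|Dw_r\|_r+b_r\,e_r(w_r)\big)\,dr.$$
This bounds the projection of $w_t-P_t$ on $\mathrm{Pol}_k^d$. The orthogonal part has norm $e_t(w_t)$. Combining (12)–(14) with Lemma A.4,
$$\|P_t-\Phi_t\|_t\le\sqrt d\,\big(C\tau^{3/2}+C_nk^3(k\tau)^{-n}\big).$$
Choose $\tau=k^{-1+2\delta/3}$ and $n=\lceil7/\delta\rceil$. ∎

**Proof of Corollary 3.2.** In the monomial basis, (4) reads $G_t\dot{\mathbf c}_t=-B_t\mathbf c_t$, where
$$(G_t)_{ab}=\langle y^a,y^b\rangle_t,\qquad(B_t)_{ab}=\langle y^a,\mathsf Oy^b\rangle_t+\langle\nabla y^a,\nabla y^b\rangle_t.$$
The entries are polynomials in $e^{-t}$, with coefficients linear in the moments of $\pi$ of order at most $2k$. At $e^{-t}=0$, the matrix $G$ is the Gaussian Gram matrix, and $B=0$. Thus $P_t$ converges to a polynomial map $P_\infty$, which is the same for $\pi$ and $\pi'$.

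We have $W_2((P_t)_\#\varpi_t,\pi)\le\|P_t-\Phi_t\|_t$. By Theorem 3.1 and lower semicontinuity of $W_2$, both targets are within $C_\delta\sqrt d\,k^{-3/2+\delta}$ of $(P_\infty)_\#\gamma$. ∎

**Proof of Theorem 3.3.** We first check that the ODE is well conditioned. For $p\in\mathrm{Pol}_k$, Taylor's formula gives
$$\partial^ap(0)=\sum_b\frac1{b!}\,\mathbb E\big[\partial^{a+b}p(X_t)\,(-X_t)^b\big].$$
Lemma A.2(a), the moment bound and $k\le d$ show that every coefficient of $p$ is at most $d^{Ck}\|p\|_t$ in absolute value. Hence $\|G_t^{-1}\|\le d^{Ck}$, uniformly in $t$. The explicit form of the entries gives the same bound for $\|G_t\|$, $\|\dot G_t\|$, $\|\dot B_t\|$ and $e^t\|B_t\|$.

Put $F_t=G_t^{-1}B_t$. For some $K=d^{Ck}$, we then have the following.

- $\|F_t\|\le Ke^{-t}$ and $\|\dot F_t\|\le K$.
- All propagators of $\dot{\mathbf c}=-F_t\mathbf c$ have norm at most $K$, by the isometry in Step 1 above.
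- If all empirical moments of order at most $2k$ have error at most $\eta\le1/K$, the empirical matrix satisfies $\|\widehat F_t-F_t\|\le K\eta$.

Run the recursion $\widehat{\mathbf c}_{j+1}=(I-\eta\widehat F_{j\eta})\widehat{\mathbf c}_j$ from $\mathbf c_0$ until time $T=\log(1/\eta)$. Keep the result constant between grid points and after $T$.

Each update differs from the exact one-step propagator by at most $CK^2\eta^2$. The discrete Duhamel formula therefore gives
$$\max_j|\widehat{\mathbf c}_j-\mathbf c_{j\eta}|\le CK^3\eta T\max_j|\widehat{\mathbf c}_j|.$$
When $CK^3\eta T\le1/2$, the last maximum is at most $2K|\mathbf c_0|$. The exact solution moves by at most $CK^2\eta|\mathbf c_0|$ within a grid cell, and also after $T$. Taking $\eta=d^{-C'k}$ with $C'$ large, we obtain
$$\sup_t\|\widehat\Phi_t-P_t\|_t\le k^{-3/2}.$$

There are at most $d^{Ck}$ monomials to average, and each has variance at most $d^{Ck}$. By Chebyshev's inequality, $d^{Ck}\eta^{-2}$ samples give the required accuracy with probability $0.99$. After enlarging $C$, the sample size and the operation count are both at most $d^{Ck}$.

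Theorem 3.1 now gives the first claim, with $C_\delta\ge1$. For $t\ge T$ we have $\widehat\Phi_t=\widehat\Phi_\infty$, so $W_2((\widehat\Phi_\infty)_\#\varpi_t,\pi)\le\varepsilon\sqrt d$. Letting $t\to\infty$ gives the second claim. ∎

**Proof of Corollary 3.4.** Condition on the event constructed in the proof of Theorem 3.3. Part (a) follows from the triangle inequality and the $\widetilde q_t$-Lipschitz property of one step.

On this event the coefficients of $\widehat\Phi_t$ are at most $d^{Ck}$, so $|\widetilde\Phi_t-\widehat\Phi_t|^2$ has variance at most $d^{Ck}$ under $\varpi_t$. Apply Chebyshev's inequality to the second sample, with a union bound over the levels. With probability $0.99$,
$$\big|\widehat E_t^2-\|\widetilde\Phi_t-\widehat\Phi_t\|_t^2\big|\le\varepsilon^2d$$
at all of them. Taking square roots and using Theorem 3.3 proves the first statement of (b). The second follows from (2), (3) and $W_2(\gamma,\widehat\pi)\le\|\widehat\Phi_\infty-\mathrm{id}\|_{L^2(\gamma)}$. ∎

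**Proof of Theorem 3.5.** Limits are taken as $d\to\infty$ with $k$ fixed.

Let $J$ be the symmetrization of a tensor of order $k$ with independent standard Gaussian entries. For unit vectors $\omega$, put $S(\omega)=J\cdot\omega^{\otimes k}$. This Gaussian field has covariance $(\omega\cdot\omega')^k$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[1/2,2]$ and equal to one on $[3/4,3/2]$. Set
$$H(x)=\beta\,\chi\big(|x|/\sqrt d\big)\,S\big(x/|x|\big),\qquad\beta=\frac{c_0\sqrt d}{k\sqrt{\log k}},$$
where $c_0$ is a small constant. Define
$$\mathcal Z=\int e^{H-\beta^2/2}\,d\gamma,\qquad d\pi_J=\mathcal Z^{-1}e^{H-\beta^2/2}\,d\gamma.$$
We call $\{x:3/4\le|x|/\sqrt d\le3/2\}$ the shell. Its complement has Gaussian measure at most $2e^{-cd}$.

*Step 1: curvature.* By Banach's theorem on symmetric multilinear forms, the multilinear norm of $J$ equals $S_*:=\sup|S|$. So $S$ is $kS_*$-Lipschitz. A union bound over a $1/(2k)$-net gives $S_*\le C\sqrt{d\log k}$ with probability $1-o(1)$.

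For an orthonormal pair $(\omega,w)$, the first two derivatives of $\theta\mapsto S(\omega\cos\theta+w\sin\theta)$ at zero are
$$k\,J\cdot(\omega^{\otimes(k-1)}\otimes w)\qquad\text{and}\qquad k(k-1)\,J\cdot(\omega^{\otimes(k-2)}\otimes w^{\otimes2})-kS(\omega).$$
Differentiating the covariance $\cos^k\theta$ shows that their variances are $k$ and $3k^2-2k$. Both are $Ck^3S_*$-Lipschitz in the pair. A $k^{-2}$-net of pairs needs at most $(Ck^2)^{2d}$ points. Thus, with probability $1-o(1)$, both derivatives are at most $Ck\sqrt{d\log k}$ in absolute value for all pairs.

This bounds the spherical gradient of $S$ and the operator norm of its spherical Hessian. It follows that
$$\sup\|\nabla^2H\|_{\rm op}\le C\beta d^{-1}k\sqrt{d\log k}=Cc_0,\qquad\sup|H|\le Cc_0d.$$
For small $c_0$, the potential of $\pi_J$ has Hessian between $mI$ and $MI$, and zero gradient at the origin. So $\pi_J\in\mathcal C_d$. Since $d\pi_J/d\gamma\le e^{2\sup|H|}$, the complement of the shell also has $\pi_J$-measure at most $2e^{-cd}$.

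*Step 2: the normalizing constant.* Let $R$ be the inner product of two independent uniform unit vectors. Then $\mathbb E|R|^j\le C_jd^{-j/2}$ and $\mathbb Ee^{dR^2/4}\le\sqrt2$. Gaussian integration gives $1-2e^{-cd}\le\mathbb E\mathcal Z\le1$, and
$$\mathrm{Var}\,\mathcal Z\le\mathbb E\big[e^{\beta^2R^k}-1\big]\le\mathbb E\big[\beta^2R^ke^{\beta^2R^2}\big]\le C_kd^{1-k/2}.$$
So $|\mathcal Z-1|\le d^{1-k/4}$ with probability $1-o(1)$. On this event, $\mathcal Z^N=1+o(1)$ uniformly over $N\le d^{k/8}$.

*Step 3: separation.* The centered variable $\int H\,d\gamma$ has variance at most $\beta^2\mathbb ER^k=o(1)$. Each tangential derivative of $S$ has variance $k$, so $\mathbb E\int|\nabla H|^2d\gamma\le C\beta^2k$.

For large $d$, there is therefore an event $\mathcal G$ of probability at least $0.98$ on which the conclusions of Steps 1 and 2 hold, and
$$\Big|\int H\,d\gamma\Big|\le1,\qquad\|\nabla H\|_{L^2(\gamma)}\le C\beta\sqrt k.$$
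The random target of the theorem is $\pi_J$ conditioned on $\mathcal G$.

Nonnegativity of relative entropy gives $\int H\,d\pi_J\ge\beta^2/2+\log\mathcal Z$. Let $W=W_2(\pi_J,\gamma)$. Since $\|\nabla^2H\|_{\rm op}\le1$, Taylor's formula under an optimal coupling gives
$$\frac{\beta^2}3\le\int H\,d\pi_J-\int H\,d\gamma\le C\beta\sqrt k\,W+\frac{W^2}2.$$
Thus $W\ge c\beta/\sqrt k$, as claimed.

*Step 4: indistinguishability.* For a sample $(x_1,\dots,x_N)$, put $R_{ij}=x_i\cdot x_j/(|x_i||x_j|)$. Let $\mathcal B$ be the set of samples that lie in the shell and satisfy $|R_{ij}|\le d^{-1/2}\log d$ for all $i\ne j$.

Because $k$ is even, $\pi_J$ is symmetric. On $\mathcal G$ it is also $m$-strongly log-concave, so $\pi_J(|a\cdot x|>r)\le2e^{-mr^2/2}$ for every unit vector $a$. Condition on $x_j$ and take $a=x_j/|x_j|$. Uniformly on $\mathcal G$, this gives
$$\pi_J^{\otimes N}(\mathcal B^c)\le2Ne^{-cd}+N^2e^{-c\log^2d}=o(1).$$

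On $\mathcal B$, Step 2 bounds the density of the mixture relative to $\gamma^{\otimes N}$ by
$$\frac{1+o(1)}{0.98}\;\mathbb E\prod_{i=1}^Ne^{H(x_i)-\beta^2/2}=\frac{1+o(1)}{0.98}\exp\Big(\beta^2\sum_{i<j}R_{ij}^k\Big),$$
where the expectation is over the unconditioned tensor. The exponent is at most $N^2d^{1-k/2}\log^kd=o(1)$. The total variation distance is therefore at most $1/0.98-1+o(1)$, which is below $0.05$ for large $d$. ∎

**Proof of Corollary 3.6.** For the upper bound, take $k=\lceil C_\delta\varepsilon^{-2/3-\delta}\rceil$ and apply Theorem 3.3 with a sufficiently small value of its parameter $\delta$. Report $\widehat\pi$ for the learning problem, and $W_2(\rho_n,\widehat\pi)$ for the estimation problem.

For the lower bound, take the largest even $k$ with $\varepsilon_k>2\varepsilon$. Then $k\ge c\,\varepsilon^{-2/3}\log^{-1/3}(1/\varepsilon)$. Use the sampler with $\widetilde\Phi_t=\mathrm{id}$ and $\rho_0=\gamma$. An estimate of $W_2(\gamma,\pi)$ within $\varepsilon\sqrt d$ distinguishes $\gamma$ from $\pi_J$ with both error probabilities at most $0.1$. So does an estimate of $\pi$ within that distance. By Theorem 3.5, this requires more than $d^{k/8}$ samples. ∎
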